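# Congestion Hysteresis and the Worst-Case Throughput of Local Speed Limits under Slowly Varying Inflows

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study transportation networks with congestion collapse, in which traffic follows an unknown congestion-aware local routing policy and an operator sets speed limits. Yazıcıoğlu, Roozbehani, and Dahleh showed that an initially uncongested network can then carry any constant feasible inflow. We ask what fraction of the feasible inflows can be carried if the inflow varies arbitrarily slowly and is known in advance. For networks with $k$ origins, and speed limits that depend only on time and on the density of their own link, the worst-case answer is $1/k$ up to a factor $O(\log^2 k)$. Constant capacity allocations handle every fraction below $1/k$. Conversely, we construct a network and a periodic inflow at a fraction $O(\log^2 k/k)$ that defeat all such speed limits: some fixed routing policy jams a link, and some policy with finitely many switches disconnects an origin. If routes are chosen only at the origins, the answer is $1/\sqrt{k}$ up to a factor $O(\sqrt{\log k})$. In the worst case, even an operator with complete information cannot exceed $1/\sqrt{k}$.

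## I. INTRODUCTION

Drivers who react only to nearby congestion can overload a distant bottleneck, and the resulting failures can spread through a network that has ample capacity [3]. Yazıcıoğlu, Roozbehani, and Dahleh [1] (see also [2]) showed that speed limits remove this problem for a constant inflow. Slowing a link makes it congested, and congestion-aware drivers then take other links. Each limit in their design needs only the density of its own link, and one design works for all congestion-aware routing policies.

In practice, the inflow changes during the day. It is natural to expect that the operator can recompute the limits as it changes, at least if the change is slow. We show that this expectation is false. A congested link carries less than its capacity, and it recovers only if it receives less than it discharges. Drivers who keep the link full therefore preserve the loss after the limit is lifted. The diversion needed in the morning can destroy the capacity needed in the evening.

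Consider networks with $k$ origins, and call the speed limits *local* if each depends only on time and on the density of its own link. Such limits may oscillate and may be tailored to the entire future inflow. We bound the fraction of the feasible inflows that they can guarantee under arbitrarily slow variation.

| Networks | Always guaranteed | Not guaranteed in the worst case |
|---|---|---|
| General | any fraction below $1/k$ | any fraction above $(12+o(1))\ln^2k/k$ |
| Routes chosen only at origins | $1/(22\sqrt{k\lceil\log_2k\rceil})$ | any fraction above $1/\sqrt k$ |

Our main result is the upper right entry. Up to logarithmic factors, it says that local speed limits can be no better than permanently dividing the network among its origins. The lower right entry holds for arbitrary speed limits, even if the routing policy is known.

Throughput optimality for constant inflows is also known when congestion propagates backward monotonically [4]. Periodic inflows have been studied for monotone networks [5] and within monotone regions of metered networks [6], and sufficient conditions for bounded densities under time-varying inflows are given in [7]. These works do not treat diversion through congestion collapse, and we know of no earlier bound on the resulting loss. Hysteresis itself is a familiar traffic phenomenon (e.g., [8]).

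Square-root losses are known in oblivious routing, where the operator prescribes the routes. For directed $n$-node graphs with one sink, the worst-case ratio lies between $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$ [9], [10]. Our design for the second row is an oblivious routing in that spirit, with reserves added to overcome hysteresis. Our main construction iterates a stage with one junction for each pair of origins. This pattern was suggested by the lower-bound graph of [9] and the subset indexing of [11].

Sections II and III fix the notation and the model. Section IV exhibits the hysteresis and gives the baseline $1/k$. The remaining bounds are proved in Section V, and Section VI discusses what is left open.

## II. PRELIMINARIES

### A. Notation

We write $[k]=\{1,\dots,k\}$ and $x^+=\max(x,0)$. Vector inequalities are entrywise. For a word $\omega$ over the alphabet $[k]$, its length is $|\omega|$, and $\omega j$ is obtained by appending $j$. The empty word is $\emptyset$. Statements about flow rates hold for almost every time.

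### B. Flow networks

A flow network is a finite directed multigraph $\mathcal G=(\mathcal V,\mathcal E)$ without isolated nodes, with capacities $\bar f_e>0$. The links entering and leaving $v$ form $\mathcal E_v^-$ and $\mathcal E_v^+$. Origins have no incoming links, destinations have no outgoing links, and the other nodes are intermediate. Every node has a path to a destination. The origins are labeled by $[k]$, with $k\ge2$. The network is *merging* if every intermediate node has exactly one outgoing link.

A *static flow* for $\lambda\in\mathbb R_+^k$ is a vector $0\le g\le\bar f$ that sends $\lambda_i$ out of each origin $i$ and is conserved at intermediate nodes. The set $\mathcal P$ of *feasible* inflows, those having a static flow, is compact, convex, and closed under decreasing entries. Let $r_i=\max_{\lambda\in\mathcal P}\lambda_i>0$, and let $g^i$ be a static flow that sends $r_i$ from $i$ and nothing from the other origins.

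## III. SYSTEM MODEL

We use the model of [1], with Lipschitz flow functions and a time-dependent inflow. Link $e$ has a density $\rho_e\in[0,\bar\rho_e]$ and a speed limit $u_e\in[0,\bar u_e]$. Its flow is
$$f_e(\rho_e,u_e)=\min\{F_e(\rho_e),\rho_eu_e\},$$
where $F_e(\rho_e)\le\rho_e\bar u_e$ is the flow under the highest limit. We write $M=\sum_e\bar\rho_e$.

**Assumption 1** Each $F_e$ is Lipschitz. It increases strictly from $F_e(0)=0$ to $F_e(\rho_e^c)=\bar f_e$, and then decreases strictly to $F_e(\bar\rho_e)=0$.

A link is *congested* if $\rho_e>\rho^c_e$. Its *sustainable inflow* $\phi_e$ is $F_e(\rho_e)$ if it is congested and $\bar f_e$ otherwise. A link *fails* if its density reaches $\bar\rho_e$ at a finite time. A non-destination node is *blocked* if all its outgoing links have failed.

The outflow $y_e$ equals $f_e(\rho_e,u_e)$, unless the head of $e$ is blocked, in which case it is zero. Thus $y_e\le\phi_e$ under any speed limit. The inflow to a node is $\mu_i=\lambda_i(t)$ at an origin and $\mu_v=\sum_{e\in\mathcal E_v^-}y_e$ elsewhere. Starting from $\rho(0)=0$, the densities obey
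$$\dot\rho_e=z_e-y_e,\qquad z_e=\mathcal R^v_e(t,\rho_{\mathcal E_v^+},\mu_v),\qquad e\in\mathcal E_v^+.\tag{1}$$
The *routing policy* $\mathcal R$ is nonnegative, sends nothing to failed links, and distributes all of $\mu_v$ unless $v$ is blocked. It is *fixed* if it does not depend on $t$. Our guarantees apply to every absolutely continuous solution of (1).

**Definition** (*Congestion Awareness* [1]): A non-destination node $v$ is *overloaded* if $\mu_v>\sum_{e\in\mathcal E_v^+}\phi_e$. A policy is congestion aware if $z_e\le\phi_e$ whenever $\rho_e\ge\rho_e^c$ and the tail of $e$ is not overloaded.

**Definition** (*Local Speed Limits*): Speed limits are local if $u_e=U_e(t,\rho_e)$, where $f_e(\rho_e,U_e(t,\rho_e))$ is measurable in $t$ and Lipschitz in $\rho_e$, uniformly on bounded time intervals.

The main example is a *capacity allocation* $c_e(t)\in[0,\bar f_e]$. As in [1], it is realized by $u_e=c_e/\rho_e$ when $F_e(\rho_e)>c_e$ and by $u_e=\bar u_e$ otherwise. The resulting flow is $\min\{F_e(\rho_e),c_e(t)\}$.

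**Definition** (*Guaranteed Fraction*): A fraction $\beta$ is guaranteed on a network if there is $\kappa>0$ with the following property. For every inflow with $\kappa$-Lipschitz entries and values in $\beta\mathcal P$, there are local speed limits under which no link fails, whichever congestion-aware policy is used.

If no link fails, the cumulative inflow exceeds the cumulative arrivals by at most $M$, so the system is transferring in the sense of [1]. If an origin with inflow bounded away from zero becomes blocked, the system is not transferring.

## IV. MOTIVATION

Our counterexamples use drivers who fill their preferred links first. A *road* is an ordered list $R=(e_1,\dots,e_N)$ of parallel links. A single link counts as a road.

**Definition** (*Quota Policy*): Partition the links leaving each node into roads, and give each road a quota $q_R\ge0$. Put
$$p_{e_h}=\min\Big\{\phi_{e_h},\Big(q_R-\sum_{j<h}\phi_{e_j}\Big)^+\Big\}.$$
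The node goes through its links in a fixed order, giving each up to $p_e$ until $\mu_v$ is exhausted. In a second pass, it tops each link up to $\phi_e$. Any remainder is split in proportion to the $\phi_e$.

A quota policy is fixed and congestion aware, and it is locally Lipschitz wherever the node is not blocked. Since $\sum_{e\in R}p_e\le q_R$, it satisfies
$$z_e\ge p_e-(Q_v-\mu_v)^+,\qquad e\in\mathcal E_v^+,\tag{2}$$
where $Q_v$ is the sum of the quotas at $v$.

We also fix smooth 1-periodic functions $\psi_1,\dots,\psi_k$ with values in $[0,1]$ and disjoint supports, each equal to one on an interval of length $1/(2k)$ in every period. The corresponding intervals for $\psi_i(t/T)$ are the *peaks* of origin $i$. They have length $T/(2k)$, and increasing $T$ makes the variation arbitrarily slow.

### A. Motivating Example

Give each origin a *feeder* of capacity $1$ to a common node and a *detour* of capacity $1/\sqrt k$ to the destination. A *bridge* of capacity $1$ joins the common node to the destination. This is a merging network, and the inflow
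$$\lambda_i(t)=\beta\big(1/\sqrt k+\psi_i(t/T)\big)$$
lies in $\beta\mathcal P$. Let the feeders have quota $q=\beta/\sqrt k$, and let the other quotas be zero.

**Proposition 4.1** *If $\beta>1/\sqrt k$ and $T$ is sufficiently large, then some origin of this network becomes blocked under any speed limits, local or not.*

*Proof:* By (2), each feeder receives at least $\min\{\phi_e,q\}$. If all feeders always had $\phi_e\ge q$, the total density on the feeders and the bridge would grow at rate at least $kq-1>0$, which is impossible. Hence the feeder of some origin $i$ has $\phi_e<q$ at some time. While this inequality holds, $z_e\ge\phi_e\ge y_e$, so the density cannot decrease. The inequality therefore holds forever.

During a later peak, $i$ receives $q+\beta$, while its two links discharge at most $q+1/\sqrt k$. Until $i$ is blocked, their total density grows at rate at least $\beta-1/\sqrt k$. It suffices to take $T>2kM/(\beta-1/\sqrt k)$. ∎

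### B. Constant Capacity Allocations

Hysteresis is harmless if an allocation never has to increase. The next two statements are the invariance argument of [1, Theorem 5.2], with a margin added.

**Lemma 4.2** *Consider a capacity allocation and a congestion-aware policy, and suppose that no node is overloaded before time $t$. Then no link fails in $[0,t]$. Moreover, if $\phi_e\ge a$ at a time $t'\le t$ and $c_e\ge a$ on $(t',t]$, then $\phi_e\ge a$ on $[t',t]$.*

*Proof:* A congested link satisfies $\dot\rho_e\le F_e(\rho_e)\le L(\bar\rho_e-\rho_e)$, where $L$ is a Lipschitz constant of $F_e$. Hence it cannot fail. Whenever $\phi_e<a\le c_e$, the link is congested and $y_e=\phi_e\ge z_e$. Its density therefore cannot rise into the range where $\phi_e<a$. ∎

**Proposition 4.3** *Let $\lambda^*\in\mathcal P$ and $0\le\gamma<1$. There is a constant allocation under which no link fails, for every inflow $\lambda(t)\le\gamma\lambda^*$ and every congestion-aware policy. In particular, every $\beta<1/k$ is guaranteed on every network.*

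*Proof:* Multiply a static flow for $\lambda^*$ by $\gamma$, and add $\varepsilon$ along one path from each non-destination node to a destination. For small $\varepsilon>0$, this gives an allocation $c\le\bar f$ under which $\mu_v\le\sum_{e\in\mathcal E_v^+}c_e-\varepsilon$ at every such node. On any initial interval without overload, Lemma 4.2 gives $\phi\ge c$. By continuity of $\phi$, the interval can be extended. Thus there is never an overload or a failure.

For the last claim, take $\lambda^*=r/k$, which has the static flow $\frac1k\sum_ig^i$, and $\gamma=\beta k$. ∎

Every strictly feasible constant inflow can thus be carried even if the routing policy changes over time. The losses below require a changing inflow.

## V. MAIN RESULTS

Theorem 5.3 shows that the fraction $1/k$ is nearly optimal. We prepare for it with two lemmas. The first shows that a road made of narrow links either stays below its quota or passes nearly all of that quota almost without interruption.

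A signal $\xi(t)$, defined for $t\ge t_0$, *sustains* $a$ if $\int_{t_0}^\infty(a-\xi(t))^+dt<\infty$. A sum of signals sustains the sum of their levels.

**Lemma 5.1** *Under a quota policy and arbitrary speed limits, suppose that $\mu_v$ sustains $Q_v$. Let $R$ be a road leaving $v$ whose links have capacities at most $\delta$. Then its total outflow is either at most $q_R$ at all large times, or sustains $q_R-2\delta$.*

*Proof:* The function $\varepsilon(t)=(Q_v-\mu_v(t))^+$ is integrable. Call $e$ saturated if $p_e=\phi_e$ at all large times. For such a link, (2) eventually gives
$$\dot\rho_e+\varepsilon\ge\phi_e-y_e\ge0.$$
Since $\rho_e$ is bounded, it converges, and $\phi_e-y_e$ is integrable.

Let $h\ge0$ be maximal such that $e_1,\dots,e_h$ are saturated, and let $x=\lim_{t\to\infty}\sum_{j\le h}\phi_{e_j}$. If $x\ge q_R-\delta$, the outflow of these links sustains $q_R-2\delta$. Otherwise, $q_R-\sum_{j\le h}\phi_{e_j}>\delta$ at all large times, so a further link $e_{h+1}$ would also be saturated. Hence $h=N$, and the outflow of $R$ is eventually below $q_R$. ∎

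The second lemma is combinatorial. Put $H=1+\ln(2k^2)$.

**Lemma 5.2** *Assign a vector $m(\omega)\in\{0,1,\dots,2k^2\}^k$ to every word of length at most $k$. Suppose that, whenever $|\omega|<k$,*

*(a) $m_i(\omega j)>0$ only if $i\ne j$ and $m_i(\omega j)\ge m_i(\omega)>0$;*

*(b) if $m_i(\omega j)$ and $m_j(\omega i)$ are both positive, then both equal $m_i(\omega)+m_j(\omega)$.*

*Let $\bar n_\ell$ be the average number of positive entries over the words of length $\ell$. Then $\bar n_\ell$ is nonincreasing, and*
$$\sum_{\ell=0}^{k-1}\bar n_\ell\le2kH\ln(1+kH).$$

*Proof:* Monotonicity follows from (a). Let $w(0)=0$, and let $w(m)=1+\ln(2k^2/m)\in[1,H]$ for $m>0$. Put $\Phi(\omega)=\sum_iw(m_i(\omega))$.

Fix $\omega$, write $m_i=m_i(\omega)$, and let $n$ be the number of positive entries. The differences $\Delta_{ij}=w(m_i)-w(m_i(\omega j))$ are nonnegative, and $\Delta_{ii}\ge1$ if $m_i>0$. For distinct $i,j$ with $m_i,m_j>0$, we have $\Delta_{ij}+\Delta_{ji}\ge1$. This is immediate if $m_i(\omega j)$ or $m_j(\omega i)$ is zero. Otherwise, (b) gives
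$$\Delta_{ij}+\Delta_{ji}=\ln\frac{(m_i+m_j)^2}{m_im_j}\ge\ln4.$$
Hence $\frac1k\sum_j\Phi(\omega j)\le\Phi(\omega)-n(n+1)/(2k)$. Concavity of the logarithm and the bound $1+\Phi(\omega)\le H(n+1)$ now give
$$\frac1k\sum_j\ln(1+\Phi(\omega j))\le\ln(1+\Phi(\omega))-\frac n{2kH}.$$
Average over the words of length $\ell$, sum over $\ell<k$, and use $\Phi(\emptyset)\le kH$. ∎

We now define an acyclic network $\mathcal G_k$. It has a *lane node* $(\omega,i)$ for every word with $|\omega|\le k$ and every $i\in[k]$. Origin $i$ is $(\emptyset,i)$. For $|\omega|=\ell<k$, there is a *junction* $(\omega,\{i,j\})$ for each unordered pair, with $i=j$ allowed. For each ordered pair $(i,j)$, there are two roads
$$(\omega,i)\xrightarrow{\ A_{ij}\ }(\omega,\{i,j\})\xrightarrow{\ B_{ij}\ }(\omega j,i).$$
Each has total capacity $k^{-\ell-1}$, divided equally among $N=16k^3$ links. For $|\omega|=k$, each node $(\omega,i)$ has a link to a collector node for $\omega$, which has a link to the destination. These final links all have capacity $k^{-k}$.

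Origin $i$ alone can send one unit by filling all its roads $A_{ij}$ and $B_{ij}$. By convexity, every inflow of total at most one is feasible. For $\beta\ge1/k$, the inflow
$$\lambda_i(t)=k^{-2}+(\beta-1/k)\,\psi_i(t/T)\tag{3}$$
therefore lies in $\beta\mathcal P$.

The idea of the construction is as follows. At a junction, the drivers can steer the background traffic of both lanes onto either exit. Unless one exit can be held at that level, the background grows as in Lemma 5.2(b), which cannot continue for long. Origin $i$ may try to escape through the other exits $B_{ji}$. However, all of these lead to the part of the network below $\omega i$, which has only $1/k$ of the exit capacity below $\omega$.

**Theorem 5.3** *Equip $\mathcal G_k$ with any flow functions satisfying Assumption 1, and apply the inflow (3) with*
$$\beta>\frac{1+6H\ln(1+kH)}{k},\qquad T\ge8k^{k+2}M.\tag{4}$$
*For any local speed limits:*

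*(i) some fixed congestion-aware policy makes a link fail;*

*(ii) some congestion-aware policy, consisting of at most $|\mathcal E|$ fixed policies used in succession, blocks an origin in finite time.*

*Proof:* We prove the following claim. From any time $t_0$ and any state in which no origin is blocked, some quota policy makes a further link fail. Part (i) is the case $t_0=0$. Part (ii) follows by applying the claim again at each failure time.

Suppose that the claim is false. Then every quota policy gives a unique trajectory on $[t_0,\infty)$, along which the set of blocked nodes never changes. Since the speed limits are local, the links leaving a node $v$, together with all links upstream of it, obey a closed system of equations. Consequently:

(∗) The flows on the links leaving $v$ depend only on the quotas at $v$ and upstream of $v$.

For a word of length $\ell$, we measure the inflows $\mu_{\omega,i}$ to its lane nodes in units of $k^{-\ell}$. We measure the quotas and outflows of its roads in units of $k^{-\ell-1}$, and also write $A_{ij}(t)$ and $B_{ij}(t)$ for these outflows.

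Put $\theta=1-1/(4k)$, so that $\theta^{2k}\ge1/2$. Call a road *open* if it has a quota $q>0$ and its outflow is not eventually at most $q$. Every positive quota below is at least $1/(2k^2)$, so $q-2/N\ge\theta q$. By Lemma 5.1, an open road sustains $\theta q$, provided that the inflow to its tail sustains the sum of the quotas there.

*Step 1: Background traffic.* We construct a quota policy $\mathcal R^\omega$ and integers $m_i(\omega)\ge0$ such that, under $\mathcal R^\omega$,
$$\mu_{\omega,i}\ \text{ sustains }\ a_i(\omega):=\theta^{2|\omega|}m_i(\omega)/k^2.\tag{5}$$
The policy $\mathcal R^\omega$ has nonzero quotas only at nodes whose words are proper prefixes of $\omega$. For the empty word, take all quotas zero and $m_i(\emptyset)=1$.

Given $\mathcal R^\omega$ with $|\omega|=\ell<k$, add the quota $a_i(\omega)$ on every road $A_{ij}$ at $\omega$. By (5) and the choice of units, the inflow to each lane node sustains the sum of its quotas. By (∗), all signals $A_{ij}$ are now determined. Define
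$$m_{ij}=\begin{cases}0,&\text{if } i=j\text{ or }A_{ij}\text{ is not open},\\ m_i(\omega)+m_j(\omega),&\text{if } i\ne j\text{ and }A_{ij},A_{ji}\text{ are both open},\\ m_i(\omega),&\text{otherwise},\end{cases}$$
and $q_{ij}=\theta^{2\ell+1}m_{ij}/k^2$. The inflow to the junction $(\omega,\{i,j\})$ sustains $q_{ij}$. Let $\pi_{ij}$ be the rule at this junction that gives $B_{ij}$ the quota $q_{ij}$ and gives the other exit, if any, the quota zero.

To obtain $\mathcal R^{\omega j}$, use in addition $\pi_{ij}$ at $(\omega,\{i,j\})$ for every $i$. Set $m_i(\omega j)=m_{ij}$ if $B_{ij}$ is then open, and $m_i(\omega j)=0$ otherwise. Since $\mu_{\omega j,i}=B_{ij}$, property (5) holds for $\omega j$. Since $B_{ij}\le1$ and $\theta^{2k}\ge1/2$, it also gives $m_i(\omega j)\le2k^2$. Conditions (a) and (b) of Lemma 5.2 hold by construction.

*Step 2: Averages over peaks.* For $|\omega|<k$ and $i\in[k]$, define a *test policy* as follows. Use $\mathcal R^\omega$, the above quotas on the roads $A$ at $\omega$, and the rule $\pi_{ij}$ at $(\omega,\{i,j\})$ for every $j$. By (∗), each signal $B_{ij}$ is the same under this policy as under $\mathcal R^{\omega j}$.

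Put $\eta=1/(4k)$. For each $i$, choose one peak, and let $\langle\cdot\rangle_i$ be the time average over it. We have defined finitely many policies. We may therefore choose the peaks so late that every eventual upper bound above holds on them, and every signal shown to sustain a level has average at least that level minus $\eta$.

The amount stored on any set of links changes by at most $M$ during a peak. Hence, in our units, conservation of flow holds for these averages up to an error $k^kM\cdot 2k/T\le\eta$. This includes blocked nodes, which are not origins and receive no flow.

Define the *excess* $X_i(\omega)=\langle\mu_{\omega,i}\rangle_i-a_i(\omega)$, evaluated under $\mathcal R^\omega$, if $m_i(\omega)>0$. Otherwise, let $X_i(\omega)=0$.

*Step 3: The excess decreases slowly.* Fix $\omega$ and $i$ with $|\omega|<k$ and $m_i(\omega)>0$, and run their test policy. Write $a_i=a_i(\omega)$ and $\langle\cdot\rangle=\langle\cdot\rangle_i$. For every $j$,
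$$\langle A_{ij}\rangle-a_i\le X_i(\omega j)+\langle B_{ji}\rangle+2\eta.\tag{6}$$
If $j=i$, then $X_i(\omega j)=0$, and (6) follows from conservation at the junction. If $A_{ij}$ is not open, then $X_i(\omega j)=0$ and the left side is nonpositive. In the remaining case, $A_{ji}$ sustains $q_{ij}-\theta a_i$, which is either $\theta a_j(\omega)$ or zero. Conservation at the junction then gives
$$\langle A_{ij}\rangle-a_i\le\langle B_{ij}\rangle-q_{ij}+\langle B_{ji}\rangle+2\eta.$$
If $B_{ij}$ is not open, then $\langle B_{ij}\rangle-q_{ij}\le0=X_i(\omega j)$. If it is open, then $X_i(\omega j)=\langle B_{ij}\rangle-\theta q_{ij}$. This proves (6).

The roads $B_{ji}$, $j\in[k]$, all enter the part of the network whose words begin with $\omega i$. The links from this part to the destination have total capacity one in our units. Hence $\sum_j\langle B_{ji}\rangle\le1+\eta$. Conservation at $(\omega,i)$ gives $\langle\mu_{\omega,i}\rangle\le\frac1k\sum_j\langle A_{ij}\rangle+\eta$. Averaging (6) over $j$, and using $4\eta=1/k$, we obtain
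$$X_i(\omega)\le\frac1k\sum_jX_i(\omega j)+\frac2k.\tag{7}$$

*Step 4: Contradiction.* If $m_i(\omega)=0$, then $X_i$ vanishes at $\omega$ and at all its extensions. At the empty word, $X_i=\beta-1/k$. At words of length $k$, $X_i\le1$. Summing (7) over the lanes and averaging level by level, we find from Lemma 5.2 that
$$k\beta-1\le\bar n_k+\frac2k\sum_{\ell<k}\bar n_\ell\le\frac3k\sum_{\ell<k}\bar n_\ell\le6H\ln(1+kH).$$
This contradicts (4). ∎

The threshold in (4) is $(12+o(1))\ln^2k/k$, and it does not improve as $T$ grows. Recomputing the allocation of [1] from the current inflow is one example of local speed limits, so the theorem applies to that method for every choice of its objective.

### A. Nearly Optimal Speed Limits for Merging Networks

In a merging network, only the links leaving the origins need speed limits, and each such link carries the traffic of a single origin. The operator can raise its allocation early, while that traffic is too light to keep most of the allocated capacity occupied. To leave room for this, we first divide the origins into two classes.

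**Lemma 5.4** *For every $\alpha>0$, there is a set $\mathcal K\subseteq[k]$ such that the inflow equal to $\alpha r_i$ on $\mathcal K$ and zero elsewhere is feasible, and*
$$\sum_{i\notin\mathcal K}\lambda_i/r_i\le\alpha k\qquad\text{for all }\lambda\in\mathcal P.$$

*Proof:* Let $x$ maximize $V(x)=\sum_i\min\{x_i/r_i,\alpha\}$ over $\mathcal P$, and let $\mathcal K=\{i:x_i\ge\alpha r_i\}$. The first property is immediate. For $\lambda\in\mathcal P$ and small $\varepsilon>0$,
$$V(x)\ge V((1-\varepsilon)x+\varepsilon\lambda)\ge(1-\varepsilon)V(x)+\varepsilon\sum_{i\notin\mathcal K}\lambda_i/r_i.$$
The last sum is therefore at most $V(x)\le\alpha k$. ∎

**Theorem 5.5** *Let $J=\lceil\log_2k\rceil$. On every merging network, the fraction $\beta=1/(22\sqrt{kJ})$ is guaranteed. It suffices to use an allocation on the links leaving each origin $i$ that depends only on the current value $\lambda_i(t)$, with no restriction on the other links.*

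*Proof:* Apply Lemma 5.4 with $\alpha=5\beta$, and let $g^{\mathcal K}$ be a static flow for the inflow supported on $\mathcal K$. For $i\notin\mathcal K$, put $x_i(t)=6J\lambda_i(t)/r_i$. Then
$$\sum_{i\notin\mathcal K}x_i\le30J\beta^2k\le1/16.$$
Let $s_l=2^l/(8k)$ for $l\ge0$, and let $\sigma_i(t)$ be the least $s_l\ge x_i(t)$. We have $\sigma_i\le s_J$ and $\sigma_i\le s_0+2x_i$, so $\sum_{i\notin\mathcal K}\sigma_i\le1/4$. On the links leaving origin $i$, use
$$c_e(t)=\begin{cases}g_e^{\mathcal K}/4,&i\in\mathcal K,\\ \sigma_i(t)g^i_e,&i\notin\mathcal K.\end{cases}\tag{8}$$
On the remaining, *interior*, links, use $c_e=\bar f_e$.

Let $E=|\mathcal E|$ and $\varepsilon=\min_e\bar f_e/(8E)$, and choose
$$\tau>\max\Big\{\frac M\varepsilon,\ \frac{6JM}{s_0\min_ir_i}\Big\}.$$
Take $\kappa$ so small that $|\dot x_i|\le s_0/(E\tau)$. Suppose that there is no overload before time $t\ge0$. We show that there is none shortly after $t$ either. By Lemma 4.2, this proves the theorem.

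*Origins.* By continuity, it suffices to show that $\sum_{e\in\mathcal E_i^+}\phi_e>\lambda_i$ at time $t$. For $i\in\mathcal K$, Lemma 4.2 bounds this sum below by $5\beta r_i/4>\lambda_i$. For $i\notin\mathcal K$, write $\sigma_i(t)=s_j$. If $j=0$, the sum is at least $s_0r_i>\lambda_i$.

Suppose that $j\ge1$. For $l\le j$, let $t_l\ge0$ be the earliest time such that $\sigma_i\ge s_l$ on $(t_l,t]$. For $l<j$, let $G_l$ be the set of links leaving $i$ that satisfy $\phi_e\ge s_lg^i_e$ at time $t_{l+1}$. By Lemma 4.2, they continue to satisfy it until $t$. If $t_l=0$, and in particular if $l=0$, the same lemma gives $G_l=\mathcal E_i^+$.

If $t_l>0$, then $x_i(t_l)=s_{l-1}$ and $x_i(t_{l+1})=s_l$. Slow variation gives $t_{l+1}\ge t_l+\tau$ and $x_i\le s_l$ on $(t_l,t_l+\tau]$. By Lemma 4.2, each link in $G_{l-1}\setminus G_l$ satisfies
$$s_{l-1}g_e^i\le\phi_e<s_lg_e^i\le c_e$$
throughout this interval. It is congested and discharges $y_e=\phi_e$. Comparing this discharge with the inflow to the origin, we get
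$$\sum_{e\in G_{l-1}\setminus G_l}g_e^i\le\frac1{\tau s_{l-1}}\Big(\frac{\tau s_lr_i}{6J}+M\Big)\le\frac{r_i}{2J}.$$
There are fewer than $J$ such losses, so $\sum_{e\in G_{j-1}}g_e^i\ge r_i/2$. At time $t$,
$$\sum_{e\in\mathcal E_i^+}\phi_e\ge\frac{s_jr_i}4>\frac{s_jr_i}{6J}\ge\lambda_i.$$

*Intermediate nodes.* Within time $E\tau$ of $t$, each $\sigma_i$ is at most $2\sigma_i(t)$. During this time, the outflows of the origin links are bounded by the static flow
$$b=\tfrac14g^{\mathcal K}+2\sum_{i\notin\mathcal K}\sigma_i(t)g^i\le\tfrac34\bar f.$$
By Lemma 4.2, the interior links are uncongested up to time $t$. Let $n_e$ count the interior links upstream of $e$, including $e$ itself if it is interior. We claim that
$$y_e\le b_e+n_e\varepsilon\quad\text{on }[t-(E-n_e)\tau,t]\cap[0,t].\tag{9}$$
This holds for the origin links, where $n_e=0$. For an interior link $e$, the merging property implies that the numbers $n_{e'}$ of the links entering its tail sum to $n_e-1$. By induction, its inflow is at most $b_e+(n_e-1)\varepsilon$ on $[t-(E-n_e+1)\tau,t]\cap[0,t]$.

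On this longer interval, $\dot\rho_e\le-\varepsilon$ whenever $y_e>b_e+n_e\varepsilon$. Since $y_e$ increases with $\rho_e$, such a violation cannot begin there, and one present at the start ends within time $\tau$. If the interval starts at time zero, the link is empty and there is no initial violation. This proves (9).

The inflow to each interior link $e$ at time $t$ is thus bounded by $b_e+E\varepsilon\le\frac78\bar f_e$, while $\phi_e=\bar f_e$. The interior outflows and the sustainable inflows are continuous, and the bounds on the origin links remain valid after $t$. Hence no intermediate node is overloaded shortly after $t$. ∎

Together with Proposition 4.1, this determines the worst-case fraction for merging networks within a factor $O(\sqrt{\log k})$, whether or not the speed limits are required to be local.

## VI. CONCLUSIONS

We showed that the throughput optimality of speed limits does not extend from constant inflows to slowly varying ones. Speed limits divert traffic by creating congestion, and congestion-aware drivers need not let that congestion clear. With $k$ origins, the worst-case fraction guaranteed by local speed limits is $1/k$ in general networks and $1/\sqrt k$ in merging networks, up to logarithmic factors.

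These are worst-case statements. The network $\mathcal G_k$ has size $k^{\Theta(k)}$ and large degrees, and both counterexamples use drivers who fill a link up to its sustainable inflow. Restricted topologies or routing policies may allow much more. We have also not closed the logarithmic gaps. Finally, Theorem 5.3 does not cover speed limits that observe downstream densities. For such feedback on general networks, Propositions 4.1 and 4.3 place the worst-case fraction between $1/k$ and $1/\sqrt k$, and its order remains open.
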